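# Stationary points of bound constrained quadratic problems with few integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the complexity of computing an exact stationary point, in the sense of Liuzzi, Lucidi and Rinaldi, of a rational quadratic function over a box when a fixed number $p\ge1$ of the variables are integer. Let $r$ be a fixed bound on the number of negative eigenvalues of the Hessian with respect to the continuous variables. With general integer variables, the task is polynomial if $(p,r)=(1,0)$ and PLS-complete otherwise. With binary variables, it is polynomial if $r\le1$ and PLS-complete otherwise. The same holds for strong stationary points. Thus, for $r\ge2$, a single binary variable turns a CLS-complete task into a PLS-complete one. Hardness persists when both continuous subproblems can be locally minimized from any starting point in polynomial time. We also give problems with one binary variable and a unique stationary point such that every descent path to it from a given point changes the binary variable exponentially many times.

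**Keywords** Mixed-integer quadratic programming · Bound constrained optimization · Stationary points · Complexity of local search

## 1 Introduction

This paper is concerned with the mixed-integer quadratic problem

$$\begin{aligned}&\min f(x)=\tfrac12x^TQx+c^Tx\\&l\le x\le u,\\&x_i\in\mathbb Z,\quad i\in I_z.\end{aligned}\tag{1}$$

The matrix $Q$ is symmetric, all data are rational and encoded in binary, $l<u$, and the integer variables have integer bounds. We write $I_c=\{1,\dots,n\}\setminus I_z$ and denote the feasible set by $\mathcal F$. Additive constants in $f$ are immaterial.

The methods of [1, 13, 14] treat mixed variable problems by alternating continuous and discrete searches. In [13] the target is a *stationary point*, which satisfies the first order conditions in the continuous variables and cannot be improved by a unit change of one integer variable. The same paper introduces *strong stationary points*, whose discrete neighbors of equal value must also be stationary.

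The complexity of reaching such points is known in two extreme cases. When all variables are binary, finding a stationary point is complete for the class PLS of local search problems [7, 17], and all descent sequences may be exponentially long [16]. These results use an unbounded number of binary variables. When all variables are continuous, the task is complete for CLS [5]. This class equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [4] and is believed to be smaller than PLS. In [9] the continuous task is shown to be polynomial with one negative eigenvalue and CLS-hard with two. PLS-hardness of continuous problems is obtained in [6] for nonquadratic functions on unbounded domains, and in [10] for second order conditions.

Here we ask what a few integer variables add to the continuous problem. With one binary variable, a global minimizer is obtained by solving two continuous problems. Is a stationary point likewise no harder to find than in the continuous case? Enumeration does not settle this, since the first order points found for the two values may both fail the discrete test.

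The answer is negative unless $\mathrm{PLS}=\mathrm{CLS}$. The table gives the full classification in terms of fixed bounds $p$ on the number of integer variables and $r$ on the number of negative eigenvalues of the continuous block of $Q$. The number of continuous variables is unrestricted, and each entry holds for both notions of stationarity.

| Integer variables | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| none | polynomial [11] | polynomial [9] | CLS-complete [5, 9] |
| $p\ge1$, binary | polynomial | polynomial | PLS-complete |
| $p=1$, general | polynomial | PLS-complete | PLS-complete |
| $p\ge2$, general | PLS-complete | PLS-complete | PLS-complete |

To our knowledge, all the PLS-completeness entries are new. Their proofs use the discrete test to eliminate the unwanted saddle points of a continuous encoding. The polynomial entries are short extensions of known arguments.

Several tools are borrowed. The simulation of gates by quadratic terms, and the use of four families of flat-topped functions, come from [5]. That the simulation is convex once its inputs are fixed was observed in [9]. Alternating between two copies of a circuit goes back to [12]. Our planar drawing follows [4, 6, 10], and Lemma 12 uses the reflections of [2, 8] and the expansion of the square in [19].

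Section 2 collects definitions. Section 3 proves the classification. Section 4 gives an unconditional exponential lower bound for the algorithms of [13], and Sect. 5 concludes.

## 2 Definitions and notations

A subscript $c$ denotes restriction to $I_c$, and $e_i$ is the $i$th unit vector. For $x\in\mathcal F$ let
$$\mathcal N(x)=\{x\pm e_i:i\in I_z\}\cap\mathcal F,\qquad J(x)=\{i\in I_c:l_i<x_i<u_i\}.$$
The next two notions are those of [13].

**Definition 1** (Stationary point) We call $x\in\mathcal F$ stationary if
$$\nabla_cf(x)^T(x'-x)_c\ge0\quad\text{for all }x'\in\mathcal F,\tag{2}$$
$$f(x)\le f(x')\quad\text{for all }x'\in\mathcal N(x).\tag{3}$$

**Definition 2** (Strong stationary point) A stationary point $x$ is strong if every $x'\in\mathcal N(x)$ with $f(x')=f(x)$ is stationary.

Global minimizers are strong stationary points. We denote by $\mathcal Q(p,r)$ the class of problems (1) in which $|I_z|\le p$ and $Q_{cc}$ has at most $r$ negative eigenvalues. In the subclass $\mathcal Q_{01}(p,r)$ all integer variables are binary.

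Throughout, $K=2^k$ with $k\ge1$, $[K]=\{0,\dots,K-1\}$, and
$$T(a)=\min\{1,\max\{0,a\}\},\qquad W(t)=\operatorname{dist}(t,\mathbb Z).$$

Convex quadratic programs can be solved exactly in polynomial time [11]. We also need the following result of [7, 15]; see also [4].

**Proposition 3** *The following problems, whose maps are given by Boolean circuits, are PLS-complete.*

(i) LocalOpt: *given $S,V:[K]\to[K]$, find $v$ with $V(S(v))\ge V(v)$.*

(ii) Iter: *given $S:[K]\to[K]$ with $S(0)>0$ and $S(v)\ge v$ for all $v$, find $v$ with $v<S(v)=S(S(v))$.*

In (ii), the condition $S(v)\ge v$ is enforced by replacing $S(v)$ with $\max\{v,S(v)\}$.

## 3 Complexity of computing stationary points

We first prove the upper bounds. We then describe how to encode piecewise linear functions in quadratic ones, and apply this encoding to binary and to general integer variables.

### 3.1 Upper bounds

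**Proposition 4** *Computing a strong stationary point of Problem (1) belongs to PLS.*

*Proof* Call $x\in\mathcal F$ *basic* if $J=J(x)$ is empty, or if $Q_{JJ}$ is positive definite and $\nabla_Jf(x)=0$. By Cramer's rule, basic points and their values can be written with $b$ bits, where $b$ is polynomial in the size of the data.

Let $x\in\mathcal F$ be rational and not basic. If $Q_{JJ}$ is not positive definite, compute from it a vector $d\ne0$ supported on $J$ with $d^TQd\le0$. Choose its sign so that $\nabla f(x)^Td\le0$, and move along $d$ to the first bound. Otherwise, move toward the unconstrained minimizer with respect to $x_J$, stopping there or at the first bound.

In both cases $f$ does not increase, and either $J$ shrinks or the new point is basic. Each step applies to $x$ a projective map whose coefficients have size polynomial in the data alone. Hence a basic point no worse than $x$ is obtained in at most $n$ steps and in polynomial time.

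If a basic point is not a strong stationary point, then it or a neighbor of equal value violates (2) or (3). A unit step, or an exact minimization along a continuous coordinate, gives a better point, and hence a better basic point.

Encode basic points by bit strings. Let $S$ perform this improvement, fix the basic strong stationary points, and send invalid strings to one fixed basic point. Distinct values of basic points differ by at least $4^{-b}$. We may therefore take $V=\lfloor4^bf\rfloor$, shifted to be nonnegative, with a larger value on invalid strings. This is a reduction to LocalOpt. □

The polynomial cases rely on the following procedure.

> **Bisection search** $(\varphi,\alpha,\beta)$
>
> **Data.** A function $\varphi$ on the integers from $\alpha$ to $\beta$, equal to $+\infty$ elsewhere.
>
> **Step 1.** If $\alpha=\beta$, **return** $\alpha$. Otherwise set $j=\lfloor(\alpha+\beta)/2\rfloor$.
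>
> **Step 2.** If $\varphi(j)\le\varphi(j+1)$, set $\beta=j$; otherwise set $\alpha=j+1$. Go to Step 1.

The inequalities $\varphi(\alpha-1)\ge\varphi(\alpha)$ and $\varphi(\beta)\le\varphi(\beta+1)$ are preserved. Thus an integer $j$ with $\varphi(j)\le\varphi(j\pm1)$ is returned after logarithmically many steps.

**Proposition 5** *A strong stationary point can be computed in polynomial time* (i) *on $\mathcal Q(1,0)$, and* (ii) *on $\mathcal Q_{01}(p,1)$ for every fixed $p$.*

*Proof* Point (i). Let $\varphi(j)$ be the minimum of $f$ over the feasible points whose integer variable is $2j$ or $2j+1$. Its evaluation requires at most two convex programs. The Bisection search yields a point that minimizes $f$ among all feasible points whose integer variable differs from its own by at most two. This is a strong stationary point.

Point (ii). We follow the proof of [9, Theorem 5.1], adding the binary variables to the inner minimization. Symmetric Gaussian elimination gives rational $a$ and $\lambda>0$ such that $Q_{cc}+2\lambda aa^T$ is positive semidefinite. Then
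$$\phi(t)=\min_{x\in\mathcal F}\ \{f(x)+\lambda(t-a^Tx_c)^2\}$$
is evaluated by at most $2^p$ convex programs.

Suppose that $t$ minimizes $\phi$ on an interval $I$, that $t$ is interior to $I$, and that $x$ attains $\phi(t)$. Then $t=a^Tx_c$, since otherwise moving $t$ toward $a^Tx_c$ decreases $\phi$. Consequently
$$f(x')\ge\phi(a^Tx'_c)\ge\phi(t)=f(x)\quad\text{if }x'\in\mathcal F,\ a^Tx'_c\in I,\tag{4}$$
so $x$ is a strong stationary point. It remains to compute such a $t$.

The function $\phi$ increases away from the range of $a^Tx_c$. For rational $\delta>0$, the Bisection search on a grid covering this range therefore gives $\mu$ with $\phi(\mu)\le\phi(\mu\pm\delta)$. Put $I=[\mu-\delta,\mu+\delta]$. If $\mu$ does not minimize $\phi$ on $I$, all minimizers are interior. Take one, with a corresponding $x$, and put $J=J(x)$. By (4), $x$ belongs to the polytope
$$P=\{x'\in\mathcal F:\ x'_i=x_i\ (i\notin J),\ \nabla_Jf(x')=0\},$$
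on which $f$ is constant. The image of $P$ under $x'\mapsto a^Tx'_c$ is an interval on which $\phi\le\min_I\phi$. This interval meets $I$ and misses its endpoints, so it consists of minimizers.

A vertex of $P$ thus gives a rational minimizer with denominator at most $\Delta$, where $\Delta$ has polynomial size and is computable from the data. Choose $2\delta<\Delta^{-2}$. Then $I$ contains at most one rational with denominator at most $\Delta$, and continued fractions find it [18]. We use this rational if it exists and improves on $\mu$, and use $\mu$ otherwise. □

### 3.2 Quadratic functions that simulate networks

A *network* has an input $s$ ranging over a rational box in $\mathbb R^d$, and *gates*
$$y_j=T(a_j(s,y_1,\dots,y_{j-1})),\qquad j=1,\dots,m,$$
with rational affine arguments $a_j$. An *output* is a rational affine function $\ell(s,y)$. We write $y(s)$ for the vector of gate values, $a_j[s]=a_j(s,y(s))$, and $\ell[s]=\ell(s,y(s))$.

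Let $0<\eta\le1/2$. An *$\eta$-gradient* of $\ell$ at $s$ is any vector given by the chain rule when the derivative of $T$ at gate $j$ is replaced by some $\sigma_j\in[0,1]$, subject to
$$\sigma_j=T'(a_j[s])\quad\text{if }\operatorname{dist}(a_j[s],\{0,1\})\ge\eta.$$
Gate $j$ is *saturated* at $s$ if $a_j[s]\notin(-\eta,1+\eta)$. In that case $\sigma_j=0$.

The next lemma is a version of the Backpropagation Lemma of [5], together with the convexity observation of [9]. We prove it in the form needed here.

**Lemma 6** *Given a network, outputs $\ell_0,\ell_1$ and a rational $\eta$, one can construct in polynomial time a box $Y$ of vectors $w=(y,\alpha,\beta)\in\mathbb R^{3m}$, with $y\in[0,1]^m$, and a quadratic function $q(s,w)$ such that:*

(i) *$q\ge0$ on its domain, and each $s$ admits a vector $w(s)\in Y$, computable in polynomial time for rational $s$, with first block $y(s)$ and $q(s,w(s))=0$;*

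(ii) *$q$ is convex in $s$ and strictly convex in $w$;*

(iii) *if $z\in\{0,1\}$ and $w$ minimizes $q+\ell_z$ over $Y$ for fixed $s$, then $y_j=y_j(s)$ for all saturated gates, $|\ell_i(s,y)-\ell_i[s]|\le\eta$ for $i=0,1$, and $\nabla_s(q+\ell_z)$ is an $\eta$-gradient of $\ell_z$ at $s$.*

*Proof* Let the integer $C\ge1$ bound, in absolute value, all coefficients and all values of the $a_j$ with $y\in[0,1]^m$. Put $G=(1+C)^m$, and choose an integer $\Omega>\max\{G^2/\eta,20mC^2\}$. Let $\omega_j=\Omega^{m+1-j}$, $Y=[0,1]^m\times[0,C]^{2m}$, and $q=\sum_j\omega_jq_j$, where
$$\begin{aligned}q_j&=\tfrac12(y_j+\alpha_j-\beta_j-a_j)^2+\alpha_j\beta_j+\alpha_j(1-y_j)+\beta_jy_j\\&=\tfrac12(y_j^2+\alpha_j^2+\beta_j^2+a_j^2)-a_j(y_j+\alpha_j-\beta_j)+\alpha_j.\end{aligned}\tag{5}$$

Point (i). The first expression is nonnegative. It vanishes when $y_j=T(a_j)$ and
$$\alpha_j=\max\{0,a_j-1\},\qquad\beta_j=\max\{0,-a_j\}.\tag{6}$$

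Point (ii). Convexity in $s$ is clear. Consider a direction in $w$ with components $d_j\in\mathbb R^3$ at gate $j$, and let $\dot a_j$ be the derivative of $a_j$ along it. The second derivative of $q_j$ is at least
$$\|d_j\|^2+\dot a_j^2-2\sqrt3\,|\dot a_j|\,\|d_j\|\ge\tfrac12\|d_j\|^2-5\dot a_j^2.$$
We have $\dot a_j^2\le mC^2\sum_{i<j}\|d_i\|^2$ and $\sum_{j>i}\omega_j\le2\omega_i/\Omega$. Hence the second derivative of $q$ is at least $(\frac12-10mC^2/\Omega)\sum_i\omega_i\|d_i\|^2$, which is positive for a nonzero direction.

Point (iii). Optimality in $\alpha_j,\beta_j$ gives (6). The derivative of $\omega_jq_j$ with respect to $a_j$ is therefore $\lambda_j=\omega_j(T(a_j)-y_j)$. Optimality in $y_j$ gives
$$y_j=T(a_j-g_j/\omega_j),\qquad g_j=\frac{\partial\ell_z}{\partial y_j}+\sum_{i>j}\lambda_i\frac{\partial a_i}{\partial y_j}.\tag{7}$$
Thus $\lambda_j=\sigma_jg_j$, where $\sigma_j\in[0,1]$ is the difference quotient of $T$ between $a_j$ and $a_j-g_j/\omega_j$. If $g_j=0$, we choose any admissible $\sigma_j$. From $|g_j|\le C(1+\sum_{i>j}|g_i|)$ we get $|g_j|\le G$.

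Put $E_j=G/\Omega+C\sum_{i<j}|y_i-y_i(s)|$. Both $a_j$ and $a_j-g_j/\omega_j$ lie within $E_j$ of $a_j[s]$. Hence $|y_j-y_j(s)|\le E_j$ and $E_{j+1}\le(1+C)E_j$, so that $E_j\le G^2/\Omega<\eta$ for $j\le m+1$. This proves the assertions on saturated gates and outputs, and shows that all $\sigma_j$ are admissible. Finally, (7) and
$$\nabla_s(q+\ell_z)=\nabla_s\ell_z+\sum_j\sigma_jg_j\nabla_sa_j$$
are the chain rule, applied from the last gate to the first. □

Given two outputs, we introduce a binary variable $z$ and the quadratic function
$$f(s,w,z)=q(s,w)+(1-z)\ell_0(s,y)+z\ell_1(s,y).\tag{8}$$
By (ii), the resulting problem belongs to $\mathcal Q_{01}(1,d)$, and (iii) applies at every point satisfying (2). By (i) and (iii),
$$f(s,w,z)\ge\ell_z[s]-\eta\quad\text{at every feasible point},\tag{9}$$
$$\ell_z[s]\le\ell_{1-z}[s]+2\eta\quad\text{at every stationary point}.\tag{10}$$

Our networks are assembled from three blocks. In each application we choose an integer $U\ge1$, of polynomial size, which is at least twice the absolute difference between the arguments of every maximum or minimum. We then set
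$$\varepsilon=1/(100K),\qquad\eta=\varepsilon/U.$$

**Lemma 7** *Networks of polynomial size compute the following.*

(i) *The maximum or minimum of two outputs. Its $\eta$-gradients are convex combinations of $\eta$-gradients of the two, and an output has positive weight only if it is within $\varepsilon$ of the result.*

(ii) *The function $W$ on $[0,K]$, with $k+1$ gates. Its $\eta$-gradients lie in $[-1,1]$, and equal $W'(t)$ if $\operatorname{dist}(t,\frac12\mathbb Z)\ge\varepsilon$.*

(iii) *The output bits of a Boolean circuit applied to the integer parts of one or two numbers $t\in[0,2K)$, provided that each satisfies $W(t)\ge1/32$. Under this condition all gates of the block are saturated. Without it, the computed bits still lie in $[0,1]$.*

*Proof* For (i), use $\max\{a,b\}=b+U\,T((a-b)/U)$ and $\min\{a,b\}=-\max\{-a,-b\}$.

For (ii), put $t_0=t$ and $t_i=|t_{i-1}-2^{k-i}|$ for $i=1,\dots,k+1$. Then $t_k\in[0,1]$ and $t_k\equiv\pm t$ modulo $1$, so $W(t)=\frac12-t_{k+1}$. The argument of each absolute value is congruent to $\pm t$ modulo $\frac12$, and we apply (i) to $|a|=\max\{a,-a\}$.

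For (iii), the digits of $\lfloor t\rfloor$ are $b_i=T(64(t-2^i-\sum_{j>i}2^jb_j))$ for $i=k,\dots,0$. By induction, the argument is at least $2$ when the digit is one and at most $-2$ otherwise. A NAND gate is computed by $T(5-3b-3b')$, whose argument is $-1$, $2$ or $5$. □

### 3.3 Problems with binary variables

Let $S,V$ be an instance of LocalOpt. We use inputs $s_0,s_1\in[0,K-1]$. Apply Lemma 7(iii) to $s_z+\frac14$ and sum the output bits with their binary weights. This gives outputs $\hat S_z,\hat V_z$ with values in $[0,K-1]$ such that, for $v\in[K]$,
$$\hat S_z=S(v),\quad\hat V_z=V(v)\qquad\text{if }s_z\in[v-\tfrac18,v+\tfrac58],\tag{11}$$
and in this case their gates are saturated. For $z=0,1$ define
$$\ell_z=A\,T\!\left(W(s_z)-\tfrac3{32}\right)+T\!\left(\frac{|s_{1-z}-\hat S_z|-\frac1{32}}{2K}\right)+\hat V_z.\tag{12}$$
Here $A=\Gamma+64K$, where $\Gamma$ bounds the components of all $\eta$-gradients of the sum of the last two terms. Such a bound is given by the chain rule with every $\sigma_j=1$ and every coefficient replaced by its absolute value.

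The first term holds $s_z$ near an integer $v$, and the second draws $s_{1-z}$ to $S(v)$. Changing $z$ exchanges the roles of the inputs. Let $f$ be given by (8).

**Proposition 8** *If $(s,w,z)$ is stationary, then $v=\lfloor s_z+\frac14\rfloor$ satisfies $V(S(v))\ge V(v)$.*

*Proof* If $\frac18\le W(s_z)\le\frac38$, then $s_z$ is not at a bound, while $|\partial f/\partial s_z|\ge A-\Gamma>0$ by Lemmas 6 and 7. This contradicts (2). Hence $s_z$ is within $\frac18$ of $v$ or of $v+\frac12$, and (11) applies.

Only the second term of (12) depends on $s_{1-z}$. If $|s_{1-z}-S(v)|\ge\frac1{16}$, the argument of its outer gate lies in $[\frac1{64K},\frac12]$, so
$$\frac{\partial f}{\partial s_{1-z}}=\frac{\operatorname{sign}(s_{1-z}-S(v))}{2K}.$$
Moving toward $S(v)$ is then a feasible descent direction. Therefore $|s_{1-z}-S(v)|<\frac1{16}$.

It follows that the first term of $\ell_{1-z}[s]$ vanishes and that $\ell_{1-z}[s]\le\frac12+V(S(v))$. Also $\ell_z[s]\ge V(v)$. By (10), $V(v)\le V(S(v))+\frac12+2\eta$, and the values of $V$ are integers. □

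The continuous subproblems of these instances are easy.

**Proposition 9** *From any rational feasible $(s,w,z)$ one can compute in polynomial time a local minimizer of $f(\cdot,\cdot,z)$ over its box whose value is at most $f(s,w,z)$.*

*Proof* Let $v$ be an integer nearest to $s_z$, and put $s^*_z=v$ and $s^*_{1-z}=S(v)$. Then $f(s^*,w(s^*),z)=V(v)$.

Let $|s'_z-v|\le\frac18$, and let $w'$ minimize $f(s',\cdot,z)$. By Lemma 6(iii), the last term of (12) equals $V(v)$ at $w'$. The other two terms and $q$ are nonnegative. Hence $(s^*,w(s^*))$ minimizes $f(\cdot,\cdot,z)$ subject to $|s'_z-v|\le\frac18$. It is thus a local minimizer, and it is no worse than $(s,w)$ if $W(s_z)\le\frac18$. Otherwise, (9) gives $f(s,w,z)\ge A/32-\eta>V(v)$. □

**Theorem 10** *Fix $p\ge1$ and $r\ge0$. On $\mathcal Q_{01}(p,r)$, computing a stationary point and computing a strong stationary point are both*

(i) *solvable in polynomial time if $r\le1$;*

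(ii) *PLS-complete if $r\ge2$.*

*Hardness holds on a family in $\mathcal Q_{01}(1,2)$ that has the property of Proposition 9.*

*Proof* Every strong stationary point is stationary. Point (i) is therefore given by Proposition 5, and the remaining assertions by Propositions 3, 4, 8 and 9. □

The class PPAD is closed under polynomial time Turing reductions [3]. Hence, unless $\mathrm{PLS}=\mathrm{CLS}$, stationary points on $\mathcal Q_{01}(1,2)$ cannot be found in polynomial time even with an oracle that returns some KKT point of any continuous quadratic program over a box.

### 3.4 Problems with general integer variables

We now prove hardness on $\mathcal Q(1,1)$ and $\mathcal Q(2,0)$. The construction draws an instance of Iter as a system of channels in an inclined plane. The unwanted critical points are placed on lines that the integer variable steps over.

A *sink* of $R\subset\mathbb Z^2$ is a point $\pi\in R$ with $\pi+e_1\notin R$ and $\pi+e_2\notin R$.

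**Lemma 11** *From an instance of Iter one can construct in polynomial time a circuit recognizing a set $R\subseteq\{0,\dots,2K-2\}^2$ such that:*

(i) *the origin belongs to $R$ and is its only point with first coordinate zero;*

(ii) *if $\pi+e_1$ and $\pi+e_2$ belong to $R$, so does $\pi+e_1+e_2$;*

(iii) *every sink has the form $(2v+1,2S(v))$, where $v$ solves the instance.*

*Proof* Let $R$ consist of the origin and, for each $v$ with $S(v)>v$, of the integer points of
$$H_v=[1,2v+1]\times\{2v\},\qquad L_v=\{2v+1\}\times[2v,2S(v)],$$
except that $(2v'+2,2v)$ is deleted whenever $v'<v<S(v')$. No point of a vertical segment is deleted. Membership is decided with two evaluations of $S$, and (i) is clear.

Point (ii). Regard the origin as part of $H_0$. By parity, one of the two points lies on a horizontal segment and the other on a vertical one. If $\pi+e_1$ lies on the vertical one, its height is odd, so the point above it lies on the same segment. Otherwise, $\pi+e_1=(2v'+2,2v)\in H_v$ and $\pi+e_2=(2v'+1,2v+1)\in L_{v'}$. Then $v'<v<S(v')$, so $\pi+e_1$ was deleted, a contradiction.

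Point (iii). A point of $R\cap H_v$ whose right neighbor is missing is either the bottom of $L_v$ or a point of some $L_{v'}$ below its top. Every sink is therefore the top $(2v+1,2S(v))$ of some $L_v$. If $S(S(v))>S(v)$, its right neighbor belongs to $H_{S(v)}$ and was not deleted. Hence $S(S(v))=S(v)$. □

The next lemma produces sharp concave kinks using only a convex continuous subproblem.

**Lemma 12** *Let $N$ be an odd positive integer. In time polynomial in $k$ and $\log N$ one can construct a box $\Xi$ and a quadratic function $h(s_1,\xi,\mu)$, convex in $(\xi,\mu)$ and with $\partial^2h/\partial s_1^2=16$, having the following property. If $s_1\in[0,2K-1]\cap N^{-1}\mathbb Z$ has fractional part $\theta_1$, and $(\xi,\mu)$ minimizes $h(s_1,\cdot,\cdot)$ over $\Xi$, then $\kappa=\partial h/\partial s_1$ satisfies*
$$|\kappa|\le9,\qquad\kappa\ge3\ \text{ if }\theta_1<\tfrac14,\qquad\kappa\le-3\ \text{ if }\tfrac14\le\theta_1\le\tfrac12.\tag{13}$$

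*Proof* Put $t=s_1+\frac14$ and $b_i=2^{k+1-i}$. For $\xi=(\xi_0,\dots,\xi_{k+1})$ define
$$\psi(\xi)=t^2-2t\xi_0+\xi_{k+1}+\sum_{i=1}^{k+1}(2b_i\xi_{i-1}-b_i^2),$$
$$\Pi=\{\xi:\ \xi_{k+1}\le1,\ \ |\xi_{i-1}-b_i|\le\xi_i\ \ (1\le i\le k+1)\}.$$
Call $\xi$ a *corner* if $\xi_{k+1}\in\{0,1\}$ and $\xi_{i-1}=b_i\pm\xi_i$ for all $i$. At a corner, $2b_i\xi_{i-1}-b_i^2=\xi_{i-1}^2-\xi_i^2$, so $\psi=(t-\xi_0)^2$. The values of $\xi_0$ at the corners are exactly the integers from $0$ to $2K$.

Every point of $\Pi$ is a convex combination of corners. To see this, start from the last coordinate and write $\xi_{i-1}=b_i+\vartheta\xi_i$ with $|\vartheta|\le1$. Extend each point in the representation of $(\xi_i,\dots,\xi_{k+1})$ by both signs, with weights $(1\pm\vartheta)/2$.

Let $j$ be the integer nearest to $t$. Since $N$ is odd, $|t-j|\le\frac12-\frac1{4N}$. Thus $(t-j')^2\ge(t-j)^2+|j'-j|/(2N)$ for every integer $j'$, and consequently
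$$\psi(\xi)\ge(t-j)^2+|\xi_0-j|/(2N)\quad\text{on }\Pi.\tag{14}$$

Let $\Xi$ be given by $\xi_i\in[0,b_i]$ and $\mu_i^\pm\in[0,2K]$. With $M=10^3NK^4$, set
$$h=8\psi(\xi)+8M\sum_{i=1}^{k+1}\sum_\pm\big(\xi_i\pm(\xi_{i-1}-b_i)-\mu_i^\pm\big)^2.$$
A corner with $\xi_0=j$ shows that $\min_\Xi h\le8(t-j)^2$.

At a minimizer, let $e$ be the largest absolute value of the penalized residuals. Put $\xi'_{k+1}=\xi_{k+1}$, and obtain $\xi'_{i-1}$ successively by projecting $\xi_{i-1}$ onto $[b_i-\xi'_i,b_i+\xi'_i]$. Then $\xi'\in\Pi$ and $\|\xi-\xi'\|_\infty\le(k+1)e\le Ke$. Since $\|\nabla\psi\|_1\le8K$, inequality (14) applied to $\xi'$ gives
$$\frac{|\xi_0-j|}{2N}\le9K^2e-Me^2\le\frac{81K^4}{4M}.$$
Hence $|\xi_0-j|\le\frac1{16}$, and $\kappa=16(t-\xi_0)$ is within $1$ of $16(t-j)$. Finally, $\theta_1\ne\frac14$, and $t-j$ equals $\theta_1+\frac14$ if $\theta_1<\frac14$ and $\theta_1-\frac34$ otherwise. This proves (13). □

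We next define a network with inputs $s_1,s_2\in[0,2K-1]$. For $\tau\in\{0,1\}^2$, let $\pi^\tau$ be a point of $2\mathbb Z^2+\tau$ nearest to $s$, and put
$$\rho_i^\tau=|s_i-\pi_i^\tau|=2W((s_i+\tau_i)/2).$$
Let $A=2^{14}K$. Applying Lemma 7(iii) to the numbers $(s_i+\tau_i+1)/2$, and writing $\pi_1^\tau+\pi_2^\tau$ with $k+2$ bits, we obtain an output $\gamma^\tau$ that is always at most $1$. Whenever $\rho_1^\tau,\rho_2^\tau\le\frac{15}{16}$, its gates are saturated and
$$\gamma^\tau=\frac{\pi_1^\tau+\pi_2^\tau}{4K}-\begin{cases}0&\text{if }\pi^\tau\in R,\\A&\text{otherwise.}\end{cases}\tag{15}$$
Define
$$F=64(s_1+s_2+1),\qquad B^\tau=28-32\rho_1^\tau,\qquad Z_i^\tau=A(\tfrac58-\rho_i^\tau),$$
$$D^\tau=\gamma^\tau+\min\{F,\ \max\{B^\tau,Z_1^\tau\},\ Z_2^\tau\},\qquad D=\max\{0,\max_\tau D^\tau\},\tag{16}$$
and $\ell=32(s_1+s_2)-D$.

Let $q$ be given by Lemma 6 with $\ell_0=\ell_1=\ell$. Choose an odd $N\ge16+\max_i\partial^2q/\partial s_i^2$ of polynomial size, and then take $h$ from Lemma 12. The objective is
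$$f=q(s,w)+\ell(s,y)+h(s_1,\xi,\mu).$$
We substitute $s_1=x_1/N$ with $x_1$ integer. Since $f$ is convex in $(w,\xi,\mu)$, leaving $s_2$ continuous gives a problem in $\mathcal Q(1,1)$. Substituting also $s_2=x_2/N$ with $x_2$ integer gives a problem in $\mathcal Q(2,0)$.

**Proposition 13** *At every stationary point of either problem, $(\lfloor s_1\rfloor,\lfloor s_2\rfloor)$ is a sink of $R$.*

*Proof* By convexity, $w$ and $(\xi,\mu)$ minimize their parts of $f$, so Lemmas 6(iii) and 12 apply. Put $g_i=\partial f/\partial s_i$. A step $\pm1/N$ in $s_i$ changes $f$ by at most $(\pm g_i+\frac12)/N$. Whether $s_i$ is discrete or continuous, we therefore have
$$g_i\le1\ \text{ if }s_i>0,\qquad g_i\ge-1\ \text{ if }s_i<2K-1.\tag{17}$$

We first compute $g$. All outputs below are evaluated at $(s,y(s))$. Call $\pi^\tau$ *active* if $D^\tau\ge D-4\varepsilon$. An active point has $D^\tau>-1$, which by (16) forces $\rho_1^\tau,\rho_2^\tau<\frac{15}{16}$. Since $F+1\le256K$, (15) then shows that $\pi^\tau\in R$ and $\gamma^\tau\in[0,1]$. Moreover, the $\eta$-gradients of $\gamma^\tau$ vanish.

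By Lemma 7(i), the $\eta$-gradient of $D$ that determines $g$ is a convex combination of $\eta$-gradients of the terms $0,F,B^\tau,Z_1^\tau,Z_2^\tau$. Denote the total weights of these five types by $\lambda_0,\lambda_F,\lambda_B,\lambda_1,\lambda_2$. If $\lambda_0>0$, then $D\le4\varepsilon$. A term of $D^\tau$ has positive weight only if $\pi^\tau$ is active and the term is within $3\varepsilon$ of $D^\tau-\gamma^\tau\in(-2,F]$. In particular,
$$|\rho_i^\tau-\tfrac58|<\tfrac1{16}\quad\text{if }Z_i^\tau\text{ has positive weight}.\tag{18}$$
If $B^\tau$ has positive weight, then $Z_1^\tau\le B^\tau+\varepsilon\le29$, so $\rho_1^\tau>\frac9{16}$. In that case we also have $D<30$.

Thus every $\rho_i^\tau$ occurring in a term of positive weight lies in $(\frac9{16},\frac{15}{16})$, and the corresponding $s_i$ is not at a bound. Let $\theta_i$ be the fractional part of $s_i$. Put $\zeta_i=1$ if $\theta_i>\frac12$, and $\zeta_i=-1$ otherwise. Such a $\rho_i^\tau$ equals $\max\{\theta_i,1-\theta_i\}$, and its $\eta$-gradient is $\zeta_ie_i$ by Lemma 7(ii). Hence
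$$\begin{aligned}g_1&=32-64\lambda_F+\zeta_1(32\lambda_B+A\lambda_1)+\kappa,\\g_2&=32-64\lambda_F+\zeta_2A\lambda_2.\end{aligned}\tag{19}$$
For $i=1,2$, if $\lambda_i>0$ then $|g_i|\le1$, and (19) gives $A\lambda_i\le42$. Therefore
$$\lambda_1+\lambda_2\le1/128.\tag{20}$$

We now show that $\lambda_F>0$. Suppose that $\lambda_F=0$. One of the following cases occurs.

(a) *Either $\zeta_1=1$ or $\lambda_B=\lambda_1=0$.* Then $g_1\ge23$, so $s_1=0$. Hence $\lambda_B=\lambda_1=0$, and $\lambda_0>0$ by (20). By Lemma 11(i), only the origin can be active, so $\zeta_2=1$ if $\lambda_2>0$. Thus $g_2\ge32$ and $s_2=0$. But $D\ge64$ at $s=0$, contradicting $\lambda_0>0$.

(b) *$\lambda_B+\lambda_1>0$ and $\theta_1<\frac14$.* By (18), $\lambda_1=0$. Hence $g_1\ge\kappa\ge3$, contradicting (17).

(c) *$\lambda_B+\lambda_1>0$ and $\frac14\le\theta_1\le\frac12$.* Choose $\tau$ for which $B^\tau$ or $Z_1^\tau$ has positive weight. Then $\rho_1^\tau\le\frac34$, so $D\ge\max\{B^\tau,Z_1^\tau\}-2\varepsilon>3$. Hence $\lambda_0=0$ and $\lambda_B\ge\frac{127}{128}$. This gives $g_1\le\frac14+\kappa<-1$, contradicting (17).

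Therefore $\lambda_F>0$. It follows that $D\ge63$, so $\lambda_0=\lambda_B=0$ and $\lambda_F\ge\frac{127}{128}$. Some point of $R$ is active, so $s_1,s_2<2K-1$. Now (17) and (19) force $\lambda_1,\lambda_2>0$ and $\zeta_1=\zeta_2=1$.

Put $\pi=(\lfloor s_1\rfloor,\lfloor s_2\rfloor)$. By (18), both $\theta_i$ lie in $(\frac9{16},\frac{11}{16})$. The four points $\pi^\tau$ are thus $\pi$, $\pi+e_1$, $\pi+e_2$ and $\pi+e_1+e_2$, and (15) holds for each. Suppose that $\pi'$ and $\pi'+e_i$ are among them and that $\pi'+e_i\in R$. Passing from the first to the second decreases $\rho_i$, which cannot decrease the minimum in (16), and raises $\gamma$ by at least $1/(4K)=25\varepsilon$. Hence $\pi'$ is not active.

Since $\lambda_1>0$, one of $\pi,\pi+e_2$ is active. Since $\lambda_2>0$, one of $\pi,\pi+e_1$ is active. The points $\pi+e_1$ and $\pi+e_2$ cannot both be active, for then $\pi+e_1+e_2\in R$ by Lemma 11(ii), and the preceding observation excludes them. Hence $\pi$ is active, and the same observation shows that it is a sink. □

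**Theorem 14** *Fix $p\ge1$ and $r\ge0$. On $\mathcal Q(p,r)$, computing a stationary point and computing a strong stationary point are both*

(i) *solvable in polynomial time if $(p,r)=(1,0)$;*

(ii) *PLS-complete otherwise.*

*Proof* Point (i) is given by Proposition 5. In case (ii), the class contains $\mathcal Q(1,1)$ or $\mathcal Q(2,0)$. Hardness follows from Proposition 13 and Lemma 11(iii), and membership from Proposition 4. □

## 4 Behavior of the linesearch algorithms

We now count how often the binary variable must change. A *path* is a finite concatenation of continuous feasible curves, along which the binary variable is constant, and of *switches*, which change only that variable.

On $\mathcal Q_{01}(1,0)$, a stationary point can be reached from any feasible point by a descent path with at most one switch. Indeed, minimize the current convex subproblem. If (3) then fails, switch and minimize the other one, which gives a global minimizer. With one negative eigenvalue, exponentially many switches may be needed.

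**Theorem 15** *For every $k\ge1$ there are a problem in $\mathcal Q_{01}(1,1)$, with $3k+10$ continuous variables and size polynomial in $k$, and a feasible point $x_0$, such that:*

(i) *the problem has a unique stationary point $x^*$;*

(ii) *every path from $x_0$ to a point $x$ with $\|x-x^*\|_\infty<\frac12$, along which $f\le f(x_0)+2^k$, contains at least $2^{k+1}-1$ switches.*

*Proof* Use one input $s\in[0,K]$, and let $f$ be given by (8) with
$$\begin{aligned}\ell_0&=-s+2K\,T(8W(s)-3)+\tfrac12(W(s)-\tfrac14),\\\ell_1&=-s+2K\,T(1-8W(s))-\tfrac12(W(s)-\tfrac14).\end{aligned}$$
The network has $k+3$ gates. Put $x_0=(0,w(0),0)$, so that $f(x_0)=-\frac18$.

Point (i). The difference $\ell_0[s]-\ell_1[s]$ has the sign of $W(s)-\frac14$ and at least its absolute value. At a stationary point, (10) therefore gives $W(s)\le\frac14+2\eta$ if $z=0$, and $W(s)\ge\frac14-2\eta$ if $z=1$. In either case, the gate multiplied by $2K$ in $\ell_z$ is saturated. Lemmas 6 and 7(ii) give $\partial f/\partial s\le-\frac12$, so $s=K$. Then $W(s)=0$, which forces $z=0$, and strict convexity determines $w$.

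Point (ii). By (9), $f>K$ if $z=0$ and $s\in\frac12+\mathbb Z$, and also if $z=1$ and $s\in\mathbb Z$. The path reaches $s=0,\frac12,1,\dots,K-\frac12$ in this order, and the values of $z$ at these points must alternate. □

The algorithms of [13] allow each iteration to end by replacing the point produced by the coordinate searches with any feasible point that is no worse. We consider them without this optional replacement.

**Corollary 16** *Apply DFL, DFL$_{\rm ord}$ or SDFL, without the optional replacement, to the problem of Theorem 15 starting from $x_0$. For SDFL, assume that the threshold of its Local search satisfies $\nu\le2^k$. Before an iterate $x$ satisfies $\|x-x^*\|_\infty<\frac12$, the accepted steps must contain at least $2^{k+1}-1$ switches, and at least $2^k$ iterations are needed.*

*Proof* Consecutive iterates are joined by accepted coordinate steps. The only uphill step is the tentative switch in the Local search of SDFL. It raises $f$ by at most $\nu$, and is retained only if the steps that follow yield a net decrease. Hence all endpoints have value at most $f(x_0)+2^k$. By Lemma 6(ii), $f$ is convex along every continuous coordinate, so this bound also holds on the connecting segments. Theorem 15 applies, and each iteration contributes at most two switches. □

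The bound is not caused by inexact linesearches, since Theorem 15 covers every continuous descent curve. On the same problems, the method of Proposition 5 finds $x^*$ in polynomial time.

## 5 Conclusions

We have classified the computation of stationary and strong stationary points of bound constrained quadratic problems, for every fixed number of integer variables and of negative eigenvalues. The two notions have the same complexity in every case. PLS-completeness already occurs with one binary variable and two negative eigenvalues, with one general integer variable and one negative eigenvalue, and with two general integer variables and a convex continuous part. With one binary variable and one negative eigenvalue the task is polynomial, although every descent path may need exponentially many switches.

The constructions use coefficients, and in Sect. 3.4 integer ranges, of exponential magnitude. They do not address inverse polynomial relative tolerances. The corresponding classification for polynomially bounded integer data is left for future work.
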